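# Constant-Size Blow-ups for Weighted Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard reduction from weighted correlation clustering with probability constraints to the unweighted problem replaces each of the $n$ vertices by $N=O(n^2)$ copies. We ask how many copies are needed if the approximation factor may grow by a factor $1+\varepsilon$. The answer does not depend on $n$.

- For the random reduction of Chawla et al. (2015), $N=O(1/\varepsilon)$ copies suffice. This is tight: the reduction turns a factor $\alpha$ into $\alpha+\Theta(1/N)$.
- A deterministic reduction that handles each pair separately works with $N=O(\varepsilon^{-2}\log(1/\varepsilon))$ copies.

As a result, weighted instances have a $(1.3865+\varepsilon)$-approximation in $O(n^2)$ time. The factors previously known in that time were 3, and 1.6 under the triangle inequality. The factor $1.3865+\varepsilon$ can also be reached deterministically in polynomial time.

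## 1 Introduction

An instance of weighted correlation clustering has a set $V$ of $n$ vertices and nonnegative weights $w^+_{uv},w^-_{uv}$ on its unordered pairs. A clustering $C$ is a partition of $V$. It pays $w^+_{uv}$ if it separates $u$ and $v$, and $w^-_{uv}$ if it joins them. We write $cost(C)$ for the total payment and $OPT$ for its minimum.

All instances here satisfy the *probability constraints* $w^+_{uv}+w^-_{uv}=1$, and we put $p_{uv}=w^+_{uv}$. An instance satisfies the *triangle inequality* if $w^-$ does, as happens in clustering aggregation. If every $p_{uv}$ is 0 or 1, the instance is *unweighted*. We then view it as a graph $G$ and write $cost_G$ and $OPT(G)$. Approximation factors of randomized algorithms refer to expected cost.

Most algorithms for this problem are designed for graphs. They reach weighted instances through a reduction that enlarges the input considerably. This paper determines how large that reduction has to be.

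### 1.1 Related works

Bansal et al. (2004) introduced the problem. Ailon et al. (2008) showed that the Pivot algorithm is a 3-approximation on graphs. Chawla et al. (2015) obtained 2.06 by LP rounding, and 1.5 for weights that satisfy the triangle inequality.

Recent algorithms for graphs are both better and faster. Cohen-Addad et al. (2024) gave a combinatorial $(1.847+\varepsilon)$-approximation in $\tilde O(n)$ time. Cao et al. (2024) introduced the cluster LP, with a corrected factor of $1.485+\varepsilon$, and Cao et al. (2025) solved it in $\tilde O(n)$ time. García-Soriano and Schohn (2026) reached $1.3865+\varepsilon$, and work on the factor continues (arXiv:2612.40007). For the special case of clustering aggregation, Azgor et al. (2026) obtained 1.21.

The reduction is due to Chawla et al. (2015). It replaces every vertex by a clique of $N$ copies, and links a copy of $u$ to a copy of $v$ with probability $p_{uv}$. With $N=O(n^2)$, the new graph has $O(n^6)$ pairs. García-Soriano and Schohn rely on this reduction for weighted instances, and remark that it makes their deterministic algorithm randomized.

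Ostovari and Zarei (2025) avoided the $O(n^6)$ cost for one algorithm. Their QuickCluster runs in $O(n^2)$ time and has factor 3, or 1.6 under the triangle inequality. The version with factor 3 has the same output distribution as the reduction with $N=1$ followed by Pivot. So Pivot needs only one copy, which raises the question of how many an arbitrary algorithm needs.

Clustering a randomly drawn graph has also been studied in planted models (Joachims and Hopcroft, 2005; Mathieu and Schudy, 2010). Eliáš et al. (2026) round fractional instances by sampling inside a private algorithm, where an additive error is allowed. We need a multiplicative guarantee on every instance, however small $OPT$ is.

### 1.2 Our Contributions

We prove that the random reduction multiplies any approximation factor by at most $(N+26)/(N-26)$, and that the order $1/N$ of this loss is correct. We also give a deterministic reduction with a constant number of copies.

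The deterministic construction is elementary, since it treats each pair of vertices alone. Section 3 shows that within our framework, such a treatment requires $\Omega(\varepsilon^{-2})$ copies. Reaching $O(1/\varepsilon)$ requires cancellation between different pairs. We obtain it from two known tools, min-wise hashing (Broder, 1997) and the Sudakov–Fernique inequality. Bounding a random supremum against a quadratic penalty is the idea of offset complexity (Liang et al., 2015).

Table 1 lists the consequences. They improve running time and remove randomness, and any better factor for graphs will transfer in the same way. The hidden constants are exponential in $\mathrm{poly}(1/\varepsilon)$, so QuickCluster remains the more practical method.

*Table 1: Weighted instances with probability constraints, for fixed $\varepsilon>0$.*

| Setting | Previous | This paper |
|---|---|---|
| $O(n^2)$ time | 3 | $1.3865+\varepsilon$ |
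| $O(n^2)$ time, triangle inequality | 1.6 | $1.3865+\varepsilon$ |
| $O(n^2)$ time, combinatorial | 3 | $1.847+\varepsilon$ |
| Factor $1.3865+\varepsilon$, polynomial time | randomized | deterministic |
| Copies per vertex | $O(n^2)$ | $O(1/\varepsilon)$ |

## 2 Our Reduction

Let $U=V\times[N]$. We call $\{v\}\times[N]$ the *fiber* of $v$, and a pair of copies from different fibers a *cross pair*. The $N^2$ cross pairs between two fibers form a *block*. A *blow-up* is a graph on $U$ in which every fiber is a clique. In the *random blow-up*, each pair in the block of $uv$ is an edge independently with probability $p_{uv}$.

> **Algorithm 1: CopyCluster**, given an algorithm $\mathcal A$ for graphs.
> 1. Build a blow-up $G$.
> 2. Run $\mathcal A$ on $G$ to get a clustering $B$ of $U$.
> 3. Pick one copy from each fiber, uniformly and independently.
> 4. Return the clustering that $B$ induces on the picked copies.

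Let $c(B)$ be the expected cost of the output given $B$. Thus $N^2c(B)$ is what $B$ pays on the cross pairs when they inherit the original weights. Let $s(B)$ count the pairs inside fibers that $B$ separates. A clustering $C$ of $V$ has a *lift* $\widetilde C$, in which each vertex is replaced by its fiber. It satisfies $c(\widetilde C)=cost(C)$ and $s(\widetilde C)=0$.

For a pair $ab$ in the block of $uv$, put $\xi_{ab}=\mathbf 1[ab\in G]-p_{uv}$. Inside fibers put $\xi_{ab}=0$. Let $\xi(B)$ be the sum of $\xi_{ab}$ over the pairs joined by $B$. Comparing payments pair by pair gives
$$cost_G(B)=s(B)+N^2c(B)+\sum_{a<b}\xi_{ab}-2\xi(B).$$
Subtracting the same identity for $\widetilde C$, we get
$$N^2\big(c(B)-cost(C)\big)=cost_G(B)-cost_G(\widetilde C)+\Gamma(B,C),\tag{1}$$
where
$$\Gamma(B,C)=2\xi(B)-2\xi(\widetilde C)-s(B).$$

**Theorem 1.** *Let $0\le\delta<1$, and let $\mathcal A$ be an $\alpha$-approximation for graphs. CopyCluster is an $\alpha\frac{1+\delta}{1-\delta}$-approximation if every clustering $C$ of $V$ satisfies the following conditions, with expectations taken over $G$.*

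1. $E[cost_G(\widetilde C)]\le(1+\delta)N^2cost(C)$.
2. $E\big[\max_B\big(\Gamma(B,C)-\delta N^2c(B)\big)\big]\le\delta N^2cost(C)$.

*Proof.* Let $C$ be optimal, and let $ALG$ be the expected cost of the output. Given $G$, the expectation of $cost_G(B)$ is at most $\alpha\,cost_G(\widetilde C)$. Taking expectations in (1) and using both conditions gives
$$ALG-OPT\le(\alpha-1)(1+\delta)OPT+\delta\,ALG+\delta\,OPT.$$
This is $(1-\delta)ALG\le\alpha(1+\delta)OPT$. ∎

The difficulty in the second condition is the maximum over all $B$. We first replace clusterings by sign vectors.

Order $U$ uniformly at random, and give its elements independent uniform signs. For a clustering $B$, let $B(a)$ be the cluster of $a$, and let $y^B_a$ be the sign of the first element of $B(a)$. The same order and signs are used for all clusterings, independently of $G$. We write $E'$ for expectation over them. Let $P$ be the orthogonal projection of $\mathbb R^U$ that averages over each fiber.

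**Lemma 2.** *Let $y=y^B$ and $z=y^{\widetilde C}$. Then:*

1. *$E'[y_ay_b]$ is 1 if $B$ joins $a$ and $b$, and 0 otherwise.*
2. *$E'\|(I-P)(y-z)\|^2=2s(B)/N$.*
3. *$E'\|y-z\|^2\le 4s(B)/N+4N\big(c(B)+cost(C)\big)$, and also $E'\|y-z\|^2\le 2nN$.*

*Proof.* Different clusters have different first elements, which proves the first claim.

The vector $z$ is constant on fibers, so $(I-P)z=0$. By the first claim, $E'\|Py\|^2=(nN^2-2s(B))/N$. Since $\|y\|^2=nN$, the second claim follows.

If the first element of $B(a)\cup\widetilde C(a)$ lies in both sets, then $y_a=z_a$. Otherwise $y_a$ and $z_a$ are independent signs. Hence
$$E'(y_a-z_a)^2=\frac{2\,|B(a)\triangle\widetilde C(a)|}{|B(a)\cup\widetilde C(a)|}\le\min\Big\{2,\ \frac2N\,|B(a)\triangle\widetilde C(a)|\Big\}.$$
The sum of $|B(a)\triangle\widetilde C(a)|$ over $a$ is twice the number of pairs on which $B$ and $\widetilde C$ differ. Exactly $s(B)$ of those pairs lie inside fibers. On each of the others, the two inherited payments add up to 1, so there are at most $N^2(c(B)+cost(C))$ of them. ∎

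The next lemma uses the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). It states that if two Gaussian vectors satisfy $EX_i=EY_i$ and $E(X_i-X_j)^2\le E(Y_i-Y_j)^2$ for all $i,j$, then $E\max_iX_i\le E\max_iY_i$.

**Lemma 3.** *Let the $\xi_{ab}$ be independent with mean zero and total variance $W$, and put $Q(y)=\sum_{a<b}\xi_{ab}y_ay_b$. Let $M$ be positive definite, with all diagonal entries of $M^{-1}$ at most $\mu$. For a fixed $z\in\{\pm1\}^U$, define*
$$F(z)=\max_{y\in\{\pm1\}^U}\Big(Q(y)-Q(z)-(y-z)^TM(y-z)\Big).$$
*Then $E[F(z)]\le\frac\pi2\mu W$.*

*Proof.* The quantity $F(z)$ is convex in $\xi$. By Jensen's inequality, its expectation does not decrease if we replace $\xi$ by $\xi-\xi'$, where $\xi'$ is an independent copy. The entries of $\xi-\xi'$ are distributed as $\beta_{ab}=|\xi_{ab}-\xi'_{ab}|$ times independent uniform signs.

For a standard Gaussian $g$ we have $\operatorname{sign}(g)=\sqrt{\pi/2}\,E[g\mid\operatorname{sign}(g)]$. A second use of Jensen's inequality therefore gives $E[F(z)]\le E\max_yX_y$, where
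$$X_y=\sqrt{\pi/2}\sum_{a<b}\beta_{ab}g_{ab}(y_ay_b-z_az_b)-(y-z)^TM(y-z).$$
Here and below, all $g$'s are independent standard Gaussians.

Condition on $\beta$, and define
$$h_a=g_a\Big(\frac\pi2\sum_b\beta_{ab}^2\Big)^{1/2},\qquad Y_y=h^T(y-z)-(y-z)^TM(y-z).$$
The processes $X$ and $Y$ have the same means. Any two sign vectors satisfy
$$(y_ay_b-y'_ay'_b)^2\le(y_a-y'_a)^2+(y_b-y'_b)^2,$$
so $E(X_y-X_{y'})^2\le E(Y_y-Y_{y'})^2$. Maximizing over all real vectors shows that $Y_y\le\frac14h^TM^{-1}h$. Thus, given $\beta$,
$$E\max_yX_y\le E\max_yY_y\le\frac{\pi\mu}8\sum_a\sum_b\beta_{ab}^2.$$
The double sum has expectation $4W$. ∎

**Theorem 4.** *With the random blow-up and $N>26$, CopyCluster turns any $\alpha$-approximation for graphs into an $\alpha\frac{N+26}{N-26}$-approximation. Moreover, for every $N\ge1$ its expected cost is at most $\alpha\,OPT+8\sqrt{n\,OPT/N}$.*

*Proof.* We verify the conditions of Theorem 1 for $\delta=26/N$. The first holds because $E[cost_G(\widetilde C)]=N^2cost(C)$.

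For the second, note that
$$W=N^2\sum_{u<v}p_{uv}(1-p_{uv})\le N^2cost(C).$$
Let $y=y^B$, $z=y^{\widetilde C}$ and $Z=E'[F(z)]$. The variable $Z$ depends on $G$ and $C$, but not on $B$. By the first part of Lemma 2 and the definition of $F$, every $B$ satisfies
$$\xi(B)-\xi(\widetilde C)=E'[Q(y)-Q(z)]\le E'\big[(y-z)^TM(y-z)\big]+Z.\tag{2}$$

We choose
$$M=\tfrac12P+\tfrac N5(I-P).$$
The large second coefficient is affordable because splitting a fiber is paid for in $G$ but not in the output. Using $\|P(y-z)\|\le\|y-z\|$ and Lemma 2, we obtain
$$\begin{aligned}\Gamma(B,C)&\le4N\big(c(B)+cost(C)\big)+\Big(\frac4N+\frac45-1\Big)s(B)+2Z\\&\le4N\big(c(B)+cost(C)\big)+2Z.\end{aligned}$$

The diagonal entries of $P$ equal $1/N$, so those of $M^{-1}=2P+\frac5N(I-P)$ are at most $7/N$. Lemma 3 gives
$$E[2Z]\le7\pi N\,cost(C)\le22N\,cost(C).$$
This proves the second condition.

For the last claim, let $C$ be optimal and take $M=\lambda I$ in (2). Lemmas 2 and 3 give
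$$E\max_B\Gamma(B,C)\le4\lambda nN+\pi N^2OPT/\lambda.$$
The infimum over $\lambda>0$ is $4N^2\sqrt{\pi n\,OPT/N}$. Since $4\sqrt\pi<8$, the claim follows from (1). ∎

In particular, one copy already gives the factor $\alpha+o(1)$ when $OPT/n\to\infty$. We now remove the randomness.

**Theorem 5.** *Let $r\ge11$ be an integer and $N=\lceil40r^2\ln r\rceil$. There is a deterministic blow-up that satisfies both conditions of Theorem 1 with $\delta=10/r$. Each block is a symmetric matrix, determined by which of at most $r+2$ fixed intervals contains $p_{uv}$. These matrices can be found in time $2^{\mathrm{poly}(r)}$.*

*Proof.* Call a subset of a block *admissible* if it is the set of cross pairs joined, or the set of cross pairs separated, by some clustering of the two fibers. There are at most $2(2N)^{2N}$ admissible sets.

For each multiple $\rho$ of $1/r$ in $[0,1/2]$, we need a symmetric 0/1 matrix $H$ of order $N$ with two properties:

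- (a) The number $|H|$ of ones differs from $\rho N^2$ by at most $\rho N^2/r$.
- (b) Every admissible set $K$ satisfies $\big|\sum_{e\in K}(H_e-\rho)\big|\le(|K|+\rho N^2)/r$.

For $\rho=0$ take $H=0$. Otherwise, let the entries on and above the diagonal be independent with mean $\rho$. By Chebyshev's inequality, (a) fails with probability at most $2r^3/N^2<1/2$.

The sum in (b) consists of independent centered terms bounded by 2, and has variance at most $2\rho|K|$. Let $t$ be the right side of (b). Both $4\rho|K|$ and $t$ are at most $t^2r^2/N^2$, the latter because $\rho\ge1/r$. By Bernstein's inequality, a given $K$ violates (b) with probability at most
$$2\exp\Big(-\frac{t^2}{4\rho|K|+4t/3}\Big)\le2\exp\Big(-\frac{3N^2}{7r^2}\Big)\le2r^{-17N}.$$
As $2N\le r^6$, property (b) fails with probability at most $4r^{-5N}<1/2$. So $H$ exists, and exhaustive search finds it.

For a pair $uv$, put $m=\min(p_{uv},1-p_{uv})$ and $\rho=\lfloor rm\rfloor/r$. Its block is $H$ if $p_{uv}\le1/2$, and the complement of $H$ otherwise. Call joining *expensive* in the first case, and separating *expensive* in the second.

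A lift that makes the cheap choice pays $|H|\le(1+1/r)mN^2$ on this block. A lift that makes the expensive choice pays
$$N^2-|H|\le(1-m+2/r)N^2\le(1+4/r)(1-m)N^2.$$
This proves the first condition.

Now let $K$ be the set of pairs of the block on which $B$ makes the expensive choice. The block contributes
$$\gamma=m(N^2-|K|)+(1-m)|K|\ge\max\{mN^2,\ |K|/2\}$$
to $N^2c(B)$. Up to a constant independent of $B$, it contributes $\sum_{e\in K}(H_e-m)$ to $\xi(B)$. By (b), the absolute value of this sum is at most $(2|K|+mN^2)/r\le5\gamma/r$. Applying this to $B$ and to $\widetilde C$, and summing over blocks, gives
$$\Gamma(B,C)\le\frac{10}rN^2\big(c(B)+cost(C)\big).$$
This is the second condition. ∎

With this blow-up, the proof of Theorem 1 applies to each output $B$ separately. So a guarantee of $\mathcal A$ that holds with high probability also carries over to $c(B)$.

We apply the reduction to three results for graphs, each for fixed $\varepsilon>0$. The first two access the graph through degree, neighbor and edge queries.

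- A randomized $(1.3865+\varepsilon)$-approximation runs in $\tilde O(n)$ time (García-Soriano and Schohn, 2026, Section 1.1, using the solver of Cao et al., 2025).
- A randomized combinatorial $(1.847+\varepsilon)$-approximation runs in $\tilde O(n)$ time (Cohen-Addad et al., 2024).
- A deterministic $(1.3865+\varepsilon)$-approximation runs in polynomial time (García-Soriano and Schohn, 2026, Corollary 1.4).

**Corollary 6.** *Fix $\varepsilon>0$. Weighted instances with probability constraints admit:*

1. *a randomized $(1.3865+\varepsilon)$-approximation and a randomized combinatorial $(1.847+\varepsilon)$-approximation, both in $O(n^2)$ time;*
2. *the same factors in $\tilde O(n)$ time, if weights can be looked up in constant time and every vertex has an array of the other vertices sorted by $w^+$;*
3. *a deterministic $(1.3865+\varepsilon)$-approximation in polynomial time.*

*Proof.* Use Theorem 5 with $r=O(1/\varepsilon)$. The graph $G$ has $O(n)$ vertices and can be written down in $O(n^2)$ time, which gives the first claim.

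For the second, use binary search to split each sorted array into the at most $r+2$ ranges on which the block is constant. This takes $O(n\log n)$ time in total. Within one range, a given copy has the same pattern of neighbors in every fiber. Hence each degree, neighbor or edge query to $G$ can be answered in time depending only on $r$. Steps 3 and 4 take $O(n)$ time.

For the third, perform step 3 by the method of conditional expectations. This yields a clustering of cost at most $c(B)$ in $O(N^2n^2)$ time. ∎

## 3 A Lower Bound for $N$

We first show that no choice of blow-up improves the order of $\delta$ in Theorem 4. The same argument shows that the number of copies in Theorem 5 is within a logarithmic factor of optimal for constructions of its kind.

**Theorem 7.** *For every $N$ there is an instance, satisfying the triangle inequality, on which no distribution of blow-ups meets the second condition of Theorem 1 with $\delta<1/(96N)$. If each block is a fixed symmetric matrix determined by its weight, the condition cannot hold on all instances with $\delta<1/(17\sqrt N)$.*

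*Proof.* Split $V$ into equal parts $L$ and $R$. Put $p_{uv}=1/2$ between the parts and $p_{uv}=0$ inside them. Let $U_L,U_R$ be the corresponding sets of copies. Then $\xi_{ab}=\pm1/2$ between $U_L$ and $U_R$, and $\xi_{ab}\ge0$ elsewhere. Define
$$S=\sum_{a\in U_L,\,b\in U_R}\xi_{ab},\qquad D=\max_{y\in\{\pm1\}^U}\ \sum_{a\in U_L,\,b\in U_R}\xi_{ab}y_ay_b.$$

Let $B$ split $U$ according to the signs of a maximizing $y$, and let $C$ consist of singletons. Then $\xi(B)\ge(S+D)/2$, $\xi(\widetilde C)=0$ and $s(B)\le nN^2/4$. Therefore
$$\Gamma(B,C)\ge S+D-nN^2/4.$$
For $B'=\{U_L,U_R\}$ and $C'=\{V\}$ we have $\Gamma(B',C')=-2S$.

No clustering of $V$ costs more than $n^2/2$. So the second condition bounds the expectation of each of these two values of $\Gamma$ by $\delta n^2N^2$. Eliminating $E[S]$ gives
$$E[D]-nN^2/4\le\tfrac32\delta n^2N^2.\tag{3}$$

Every $k\times k$ matrix $A$ with entries $\pm1/2$ has sign vectors $x,y$ with $x^TAy\ge k^{3/2}/\sqrt8$. This is the classical Gale–Berlekamp switching argument. Choose $y$ at random and let $x$ match the signs of $Ay$. A sum of $k$ uniform signs has expected absolute value at least $\sqrt{k/2}$ (Szarek, 1976), which gives the bound.

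Take $n=16N$ and $k=8N^2$. Then $D\ge8N^3$, and (3) gives $4N^3\le384\,\delta N^4$. This is the first claim.

If all blocks between $L$ and $R$ are equal, apply the switching argument to one block and repeat its signs in every fiber. This gives $D\ge(n/2)^2N^{3/2}/\sqrt8$. Letting $n\to\infty$ in (3) yields $\delta\ge1/(6\sqrt{8N})>1/(17\sqrt N)$. ∎

Theorem 7 limits the method of analysis. For the random blow-up we can also bound the actual approximation factor. Let $R(\alpha,N)$ be its supremum over all instances and all $\alpha$-approximation algorithms $\mathcal A$.

**Lemma 8.** *Fix $\tau>0$, and let $V=\{u,v\}$ with $p_{uv}=\frac12+\frac\tau{2N}$. With probability $1-e^{-\Omega(N)}$, every optimal clustering of the random blow-up is a lift.*

*Proof.* Given $B$, choose a largest part in each fiber, and suppose that $k\ge1$ copies lie outside the chosen parts. Then $s(B)\ge kN/2$. Moving each of these copies to the chosen part of its fiber gives a lift $B'$, which differs from $B$ on at most $kN$ cross pairs.

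Thus $cost_G(B)-cost_G(B')$ equals $s(B)$ plus a sum of at most $kN$ independent $\pm1$ variables, each with mean $\pm\tau/N$. For $N\ge6\tau$, Hoeffding's inequality shows that this difference is nonpositive with probability at most $e^{-kN/18}$. At most $2(2N)^{2k}$ clusterings have a given value of $k$. A union bound completes the proof. ∎

**Theorem 9.** *For every fixed $\alpha\ge1$, we have $R(\alpha,1)=\alpha+2$, and $R(\alpha,N)=\alpha+\Theta(1/N)$ as $N\to\infty$.*

*Proof.* The upper bound for large $N$ is Theorem 4. For $N=1$, the output $B$ differs from an optimal $C$ on at most $cost_G(B)+cost_G(C)$ pairs. This number has expectation at most $(\alpha+1)OPT$, and each such pair raises the cost by at most 1. Hence $R(\alpha,1)\le\alpha+2$.

Both lower bounds use instances in which $OPT(G)\le N^2$ always holds. We add $\ell$ vertices that have $p=0$ to all other vertices, where $\binom\ell2\ge\alpha$. The algorithm $\mathcal A$ finds an optimal clustering, in which each added fiber is a cluster. It then merges the added fibers with probability
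$$\frac{(\alpha-1)\,OPT(G)}{N^2\binom\ell2}.$$
On graphs that cannot arise from the instance, it simply returns an optimum. So $\mathcal A$ is an $\alpha$-approximation, and merging adds $(\alpha-1)E[OPT(G)]/N^2$ to the expected cost of the output.

For $N=1$, take three vertices with $p_{12}=1$, $p_{13}=0$ and $p_{23}=t$ for small $t>0$. Then $OPT=t$. With probability $t$ these vertices form a path and $OPT(G)=1$. In that case let $\mathcal A$ choose the optimum $\{1\},\{2,3\}$, whose true cost is $2-t$. The expected cost is
$$t(2-t)+(1-t)t+(\alpha-1)t=(\alpha+2-2t)\,t.$$
Letting $t\to0$ gives $R(\alpha,1)\ge\alpha+2$.

For large $N$, take the instance of Lemma 8 with $\tau=\sqrt\alpha$. Its optimum is $q=\frac12-\frac\tau{2N}$. Let $X$ be the fraction of non-edges in the block, so that $E[X]=q$. The two lifts cost $N^2X$ and $N^2(1-X)$. By Lemma 8, the expected cost $ALG$ satisfies
$$ALG\ge q+\frac\tau N\Pr[X>\tfrac12]+(\alpha-1)\big(q-E(2X-1)^+\big)-e^{-\Omega(N)}.$$

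The variables $N(2X-1)$ have bounded second moments and converge in distribution to $g-\tau$, where $g$ is a standard Gaussian. Integrating the usual Gaussian tail bound gives $E(g-\tau)^+\le\Pr[g>\tau]/\tau$. Therefore
$$\liminf_{N\to\infty}N(ALG-\alpha q)\ge\Big(\tau-\frac{\alpha-1}\tau\Big)\Pr[g>\tau]=\frac{\Pr[g>\tau]}\tau>0.$$
Dividing by $q\le1/2$ proves the claim. ∎

Thus the factor 3 of QuickCluster is a special property of Pivot. With one copy, a general 3-approximation for graphs guarantees only 5.

## 4 Conclusion

A constant number of copies per vertex carries every approximation algorithm for unweighted correlation clustering over to weights with probability constraints, at an arbitrarily small loss. For the random blow-up, the loss is $\Theta(1/N)$.

Two questions about deterministic blow-ups remain open. For blocks that depend only on their own weight, Theorems 5 and 7 differ by a logarithmic factor. For blocks that may depend on the whole instance, we do not know a polynomial-time construction with $O(1/\varepsilon)$ copies.
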